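# Minimax Rates for Marginal Importance Weights in Offline Reinforcement Learning: Completeness, Horizon and Slow Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the marginal importance weight, or $w$-function, can be learned from offline transitions. Let the hypothesis class have metric entropy of order $\varepsilon^{-\beta}$, let $C$ be the one-step concentrability constant, and put $\kappa=\log(1/\gamma)/\log C$, where $\gamma$ is the discount factor. Under realizability alone, the minimax rate is $n^{-1/\max\{2+\beta,\,2\beta(1-\kappa)\}}$ up to logarithms, for both the $L^2$-error and the Bellman residual error. The horizon and the concentrability constant thus enter the exponent. The lower bound holds for Hölder balls, stationary data and a known behavior policy. The $w$-completeness condition of Uehara et al. (2021) restores the regression rate $n^{-1/(2+\beta)}$ for the Bellman residual, but leaves the $L^2$ rate unchanged. Finally, for $\beta>2$, the exponent of their slow rate $n^{-1/(2\beta)}$ under adjoint $w$-completeness is the best one valid for all $\gamma$ and $C$.

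## 1 Introduction

Off-policy evaluation (OPE) asks for the value of an evaluation policy $\pi^e$ in a Markov decision process (MDP), given transitions collected under a behavior policy $\pi^b$. Many methods start by estimating the $w$-function, the density of the discounted occupancy of $\pi^e$ relative to the data distribution. A single estimate of this function serves every reward function, and it is also an input to doubly robust estimation and to reweighted fitted $q$-evaluation.

Uehara et al. (2021) gave finite-sample guarantees for $w$-estimation with general function approximation. They introduced two conditions for this purpose. For classes with entropy exponent $\beta$, their rates are as follows, up to logarithms.

- Under *$w$-completeness*, the Bellman residual error is $n^{-1/((2+\beta)\vee2\beta)}$ (their Theorem 6.1 and Corollary 6.4).
- Under *adjoint $w$-completeness*, the $L^2$-error is $n^{-1/(4\vee2\beta)}$ (their Theorem 5.1 and Corollary 4.3).

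In regression, $n^{-1/(2\beta)}$ is a familiar defect of empirical risk minimization over large classes, and better estimators attain $n^{-1/(2+\beta)}$ (Birgé and Massart, 1993). One might expect the same here, which raises our first question.

> *Can the $w$-function always be estimated at the regression rate? If not, what is the optimal exponent?*

Recently, van der Laan and Kallus (2026) dispensed with completeness when the weight belongs to a convex class of bounded log-ratios. Such weights are bounded away from zero. Standard coverage assumptions bound the weight only from above, and the weight is small wherever $\pi^b$ goes and $\pi^e$ rarely does. This raises our second question.

> *When the weight may be small, what is completeness worth?*

The answers involve two rates:
$$r_n=n^{-\frac1{2+\beta}},\qquad \bar r_n=n^{-\frac{1}{\max\{2+\beta,\;2\beta(1-\kappa)\}}},\qquad \kappa=\frac{\log(1/\gamma)}{\log C}.$$
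They differ exactly when $\beta(1-2\kappa)>2$. For any $\beta>2$ and $C>1$, this happens once the horizon is long enough. Table 1 collects our results, which are organized as follows.

- (Sections 3 and 4) We construct an estimator that attains $\bar r_n$ under realizability alone. It needs no critic class, convexity or positivity. We prove a matching lower bound for both errors.
- (Section 5) Under $w$-completeness, the optimal rate for the Bellman residual improves to $r_n$. The optimal $L^2$ rate stays at $\bar r_n$.
- (Section 6) Under adjoint $w$-completeness with $\beta>2$, the optimal $L^2$ exponent tends to $1/(2\beta)$ as $\kappa\to0$.

Section 7 reviews related work and Section 8 concludes. The proofs are in Appendix A.

**Table 1.** Minimax rates for the $w$-function, up to logarithms. In the first two rows, the lower bounds hold for a fixed Hölder ball of order $\alpha$ in dimension $d$, with $\beta=d/\alpha$.

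| Sec. | Assumptions | Bellman residual | $L^2$-error |
|---|---|---|---|
| 4 | Realizability | $\bar r_n$ | $\bar r_n$ |
| 5 | Realizability, $w$-completeness | $r_n$ | $\bar r_n$ |
| 6 | Realizability, adjoint $w$-completeness | between $r_n$ and $\bar r_n$ | between $r_n\vee n^{-\kappa/2}\bar r_n$ and $\bar r_n$ |

### 1.1 Notation

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product under the data distribution. The number $\mathcal N(\varepsilon,\mathcal F)$ is the least number of sup-norm balls of radius $\varepsilon$, centered in $\mathcal F$, that cover $\mathcal F$. The symbol $\lesssim$ hides universal constants. The symbols $O$, $\Omega$ and $\asymp$ hide constants that may depend on fixed problem parameters, but not on $n$ or $\delta$.

## 2 Problem Setup

Fix $\gamma\in(0,1)$. We observe $n$ i.i.d. transitions $(s_t,a_t,s_t')$, where $x_t=(s_t,a_t)$ has law $\mu=P_S\times\pi^b$. Rewards play no role and are zero in our constructions. The policy $\pi^e$ and the initial distribution $d_0$ are known. We draw $a_t'\sim\pi^e(\cdot\mid s_t')$ and write $x_t'=(s_t',a_t')$ and $\nu=d_0\times\pi^e$.

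The $w$-function $w^*$ is the density, with respect to $\mu$, of the normalized discounted occupancy of $\pi^e$. For every bounded $f$,
$$\mathbb E[w^*(x)\{f(x)-\gamma f(x')\}]=(1-\gamma)\nu(f).\tag{1}$$

**Assumption 1 (Concentrability).** The density $w^*$ exists, and the law of $x'$ is at most $C\mu$ for a known constant $C>1$.

Uehara et al. (2021) assume $\pi^e/\pi^b\le C_\eta$, $P_{S'}/P_S\le C_m$ and $w^*\le C_\eta C_m$. This implies Assumption 1 with $C=C_\eta C_m$. We call an instance *$C$-stationary* if their assumption holds with $C_m=1$ and $C_\eta=C$. In that case $P_S$ is stationary under $\pi^b$. All our lower bounds use $C$-stationary instances and allow the estimator to know $\pi^b$.

Let $\mathcal Tf(x)=\mathbb E[f(x')\mid x]$, with adjoint $\mathcal T'$. Both have operator norm at most $\sqrt C$. Put $\mathcal T_\gamma=\gamma\mathcal T-I$ and $\mathcal T'_\gamma=\gamma\mathcal T'-I$. The backward Bellman operator is $\mathcal B'w=\gamma\mathcal T'w+(1-\gamma)\,d\nu/d\mu$, and (1) gives $\mathcal B'w-w=\mathcal T'_\gamma(w-w^*)$.

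The *$L^2$-error* of $\hat w$ is $\|\hat w-w^*\|_2$, and its *Bellman residual error* is $\|\mathcal B'\hat w-\hat w\|_2$. The second is at most $1+\sqrt C$ times the first. The *risk* associated with an error is its root mean square. Minimax risks are taken over all estimators, including those whose output lies outside the hypothesis class.

For classes $\mathbb W,\mathbb Q$ and a constant $C_\xi>0$, we consider the three conditions of Uehara et al. (2021). Inclusions are understood up to $\mu$-null sets.

- **(R)** Realizability: $w^*\in\mathbb W$.
- **(C)** $w$-completeness: $C_\xi\mathcal T'_\gamma(\mathbb W-w^*)\subset\mathbb Q$.
- **(A)** Adjoint $w$-completeness: $C_\xi(\mathbb W-w^*)\subset\mathcal T_\gamma\mathbb Q$.

A class $\mathcal F$ has *entropy exponent $\beta$* if it is uniformly bounded by a constant $B$ and $\log\mathcal N(\varepsilon,\mathcal F)\le A_0\varepsilon^{-\beta}$ for all $\varepsilon\le1$. Our main example is $\Lambda_K^\alpha$, the set of functions on $[0,1]^d\times\{0,1\}$ whose two sections have $\alpha$-Hölder norm at most $K$. Its entropy exponent is $d/\alpha$ (Kolmogorov and Tikhomirov, 1959).

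## 3 An Estimator for $w$-functions Without a Critic Class

We split $\mathbb W$ into small cells and compare them in pairs. An online learner represents each cell, and the critic is computed from the two learners' current predictions. By taking positive parts, we may assume that the functions in $\mathbb W$ take values in $[0,B]$.

**The learners.** Let $H(\varepsilon)=\log\mathcal N(\varepsilon,\mathbb W)$. Choose a radius $r>0$ and a depth $\bar k$. Put $\varepsilon_k=2^{-k}r$ and
$$\Psi=\varepsilon_{\bar k}+\sum_{k=0}^{\bar k-1}\varepsilon_k\sqrt{H(\varepsilon_{k+1})/n}.$$
Take minimal $\varepsilon_k$-covers $V_k$ for $0\le k\le\bar k$. Give each element of $V_{k+1}$ a parent in $V_k$ within distance $\varepsilon_k$, and discard nodes with no descendant in $V_{\bar k}$. In the resulting forest, every leaf below a level-$k$ node is within $2\varepsilon_k$ of that node.

Each root defines a learner. In round $t$, a function $u$ suffers the loss $h_tu(x_t)$, where $h_t$ is a scalar defined below. A leaf predicts itself. A level-$k$ node predicts a weighted average of its children's predictions. The weight of a child is proportional to $\exp(-\eta_k\times\text{its past cumulative loss})$, where
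$$\eta_k=\frac{\sqrt{H(\varepsilon_{k+1})/n}}{\sigma\varepsilon_k}$$
and $\sigma>0$ is a tuning parameter. The prediction of a root takes values in $[0,B]$ and stays within $2r$ of that root.

**A comparison.** Fix $\tau\ge0$ and $p\ge2$. To compare roots $v$ and $\tilde v$, run fresh copies of their learners through the sample. Let $u_t,\tilde u_t$ be their predictions before the $t$-th transition is seen. Define the function $z_t$ pointwise by
$$(u_t+\tilde u_t)z_t+\tau\,\mathrm{sign}(z_t)|z_t|^{p-1}=u_t-\tilde u_t,\tag{2}$$
with $z_t=0$ where $u_t=\tilde u_t=0$. The solution is unique and satisfies $|z_t|\le1$. The two critics and the stabilizer are
$$f_t=2z_t-z_t^2,\qquad\tilde f_t=-2z_t-z_t^2,\qquad e_t=(1-\gamma)z_t(x_t)^2+\gamma\{z_t(x_t)-z_t(x_t')\}^2.$$
The first learner receives $h_t=f_t(x_t)-\gamma f_t(x'_t)-e_t/2$, and its score is
$$S(v,\tilde v)=\sum_{t=1}^n\{h_tu_t(x_t)-(1-\gamma)\nu(f_t)\}.$$
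The second learner is treated in the same way, with $\tilde f_t$ and $\tilde u_t$, and its score is $S(\tilde v,v)$.

**The estimator.** With $v$ and $\tilde v$ ranging over the roots, we output
$$\hat w\in\arg\min_v\max_{\tilde v}\{S(v,\tilde v)-S(\tilde v,v)\}.$$

The following identity takes the place of completeness. It forces the total score to be large when the two predictions differ, whereas (1) keeps the score of the cell containing $w^*$ small.

**Lemma 3.1.** *Write $z=z_t(x_t)$ and $z'=z_t(x_t')$. Let $A_t=(u_t+\tilde u_t)(x_t)\,e_t$ and $Y_t=|z|^p-\gamma\,\mathrm{sign}(z)|z|^{p-1}z'$. Then*
$$S(v,\tilde v)+S(\tilde v,v)=\sum_{t=1}^n\{A_t/2+2\tau Y_t+2(1-\gamma)\nu(z_t^2)\}.$$

## 4 Minimax Rates under $w$-realizability

**Theorem 4.1 (Finite sample error bound).** *Assume (R) and $\Psi\le B$. For $\delta\in(0,1)$, let $\ell=H(r)+\log(2/\delta)$.*

1. *Take $\tau=0$ and $\sigma=1$. With probability at least $1-\delta$,*
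$$\|\hat w-w^*\|_2^2\lesssim r^2+\frac{B^2}{1-\gamma}\Big(\frac\ell n+\frac\Psi B\Big).$$
*This part does not require $C$ to be finite.*
2. *Let Assumption 1 hold, and let $p\ge2$ satisfy $\theta:=1-\gamma C^{1/p}>0$. Take $\tau=B$ and $\sigma=1600\sqrt C\,\theta^{-1}(\Psi/B)^{1/(p-1)}$. With probability at least $1-\delta$,*
$$\|\hat w-w^*\|_2^2\lesssim r^2+\frac{B^2}{\theta^2}\Big\{\frac\ell n+\sqrt C\Big(\frac\Psi B\Big)^{p/(p-1)}\Big\}.$$

The condition $\theta>0$ means $1/p<\kappa$. For $\kappa\le1/2$, the entropy term $\Psi$ can therefore be raised to any power below $1/(1-\kappa)$. This is how $\gamma$ and $C$ reach the exponent.

### 4.1 Analysis of the error term

**Corollary 4.2.** *Let Assumption 1 and (R) hold, and let $\mathbb W$ have entropy exponent $\beta$. With suitable tuning, both risks of $\hat w$ are $O(r_n)$ if $\beta(1-2\kappa)<2$, and $O(\bar r_n\log n)$ otherwise.*

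For every fixed $\gamma$ and $C$, this improves by a power of $n$ on the $L^2$ rate $n^{-1/(4\vee2\beta)}$ of Uehara et al. (2021), except at $\beta=2$, where the exponents agree. It does so without condition (A).

### 4.2 A matching lower bound

**Theorem 4.3.** *Fix $\alpha>0$, $d\ge1$, $\gamma\in(0,1)$ and $C>1$, and put $\beta=d/\alpha$. Let $\mathbb W=\Lambda^\alpha_K$, where $K$ is at least a constant depending on these parameters. Over $C$-stationary instances satisfying (R), the minimax risk for each of the two errors is*
$$\Omega\big(r_n+\bar r_n(\log n)^{-5/2}\big).$$

The construction works as follows. On a region that holds a constant share of the data, the weight is at most $n^{-\alpha/d}$. At that height, a Hölder function can take $n$ unrelated values. As a result, the fraction of this region's occupancy that leaves through a given exit cannot be estimated accurately.

The exit leads into a chain. At each step along it, the data mass shrinks by a factor $C$ and the occupancy is multiplied by $\gamma$, so the weight grows by $\gamma C=C^{1-\kappa}$. The weight becomes of order one at a state whose data mass is about $n^{-1/(\beta(1-\kappa))}$. The uncertainty at that state accounts for the rate.

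**Example 1 (Lipschitz weights).** Take $\alpha=1$, $d=10$ and $C=2$. At $\gamma=0.7$, the minimax rate is the regression rate $n^{-1/12}$. At $\gamma=0.99$, it is about $n^{-1/19.7}$.

## 5 Minimax Rates under $w$-completeness

Completeness affects the two errors differently. The upper bound below is a routine discretization of the stabilized minimax method of Uehara et al. (2021). Its interest lies in the contrast with Theorem 4.3.

**Theorem 5.1.** *Let Assumption 1, (R) and (C) hold, and let $\mathbb W$ and $\mathbb Q$ have entropy exponent $\beta$. Then some estimator has Bellman residual risk $O(r_n)$.*

**Theorem 5.2.** *In the setting of Theorem 4.3, let $\mathbb Q=\mathbb W$, and let $C_\xi>0$ be a sufficiently small constant independent of $n$. Over $C$-stationary instances satisfying (R) and (C), the minimax Bellman residual risk is $\Omega(r_n)$, and the minimax $L^2$ risk is $\Omega(r_n+\bar r_n(\log n)^{-5/2})$.*

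Thus $w$-completeness improves the exponent of the Bellman residual if and only if $d(1-2\kappa)>2\alpha$. It never improves the $L^2$ exponent.

## 6 Lower Bounds under Adjoint $w$-completeness

Condition (A) was introduced to control the $L^2$-error. For large classes, it too fails to restore the regression rate.

**Theorem 6.1.** *Fix $\beta>0$, $\gamma\in(0,1)$ and $C>1$. For all large $n$, there are symmetric classes $\mathbb W,\mathbb Q$ with entropy exponent $\beta$ such that the minimax $L^2$ risk over $C$-stationary instances satisfying (R) and (A) is $\Omega(r_n)$. The same holds for the Bellman residual risk. If $\kappa<1$, the classes can instead be chosen so that the minimax $L^2$ risk is*
$$\Omega\Big(n^{-\kappa/2}(n\log n)^{-\frac1{2\beta(1-\kappa)}}\Big).$$
*The constants $A_0,B,C_\xi$ do not depend on $n$.*

Now let $\gamma\to1$ with $C$ fixed, so that $\kappa\to0$. It follows that no $L^2$ bound $O(n^{-b})$ with $b>1/(2\beta)$ can hold under (R) and (A) for all $\gamma$, however its constant depends on the horizon. For $\beta>2$, the exponent in Theorem 5.1(1) of Uehara et al. (2021) is optimal in this sense.

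## 7 Discussion of Related Work

**Weight estimation.** Huang and Jiang (2022) obtain $L^2$ guarantees by assuming that a dual solution is realizable. Huang, Chen and Jiang (2023) fit occupancy ratios recursively under a completeness condition. The closest upper bound is that of van der Laan and Kallus (2026), who use the contraction of $\mathcal B'$ in relative entropy and note that every $f$-divergence contracts. Lemma 3.1 rests on the same principle, applied to triangular discrimination. We remove their positivity and convexity requirements. Theorem 4.3 shows that the regression rate can fail once small weights are allowed.

**Minimax rates for $q$-functions.** Chen and Qi (2022) show that $q$-functions can be estimated at the regression rate. They assume a data density bounded above and below and a bounded transition density, which makes the Bellman residual and the $L^2$-error equivalent. Uehara et al. (2021) obtain fast $L^2$ rates by assuming such an equivalence. Section 5 shows that, under concentrability alone, the two errors for $w$ can have different minimax exponents.

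**Techniques.** Selection by pairwise tests goes back to Le Cam and Birgé, and our antisymmetric criterion follows Baraud, Birgé and Sart (2017). The tree of exponential weights is the chaining device of Cesa-Bianchi et al. (2017). The moment-matching priors are modeled on lower bounds for support size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019). Hidden subsets, and unreachable states that imitate the values of reachable ones, come from Foster et al. (2022). Geometric amplification of error along a chain appears in Wang, Foster and Kakade (2021).

## 8 Summary and Future Work

We found the minimax exponents for learning the $w$-function, in both errors, with and without $w$-completeness. For large classes they depend on the discount factor and the concentrability constant. The rate $n^{-1/(2\beta)}$ is their limit at long horizons, except for the Bellman residual under completeness.

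Several questions remain. Our bounds in the slow regime differ by logarithmic factors. Under adjoint completeness, the upper and lower $L^2$ exponents differ by as much as $\kappa/2$, and the slow lower bound uses classes that depend on $n$. Our hard data distributions are discrete and very uneven, so the rate may be different when the data density is bounded below. Finally, our estimator enumerates covers, and we do not know whether a computationally efficient method attains the same rate.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Write $u=u_t(x_t)$ and $\tilde u=\tilde u_t(x_t)$. By the definition of the critics,
$$u\{f_t(x_t)-\gamma f_t(x_t')\}+\tilde u\{\tilde f_t(x_t)-\gamma\tilde f_t(x_t')\}=2(u-\tilde u)(z-\gamma z')-(u+\tilde u)(z^2-\gamma z'^2).$$
Substituting (2) for $u-\tilde u$ turns the right side into
$$(u+\tilde u)(z^2-2\gamma zz'+\gamma z'^2)+2\tau Y_t=A_t+2\tau Y_t.$$
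The stabilizers subtract $A_t/2$. Finally, $f_t+\tilde f_t=-2z_t^2$ gives the term involving $\nu$. ∎

### A.2 Proof of Theorem 4.1

Let $\mathbb E_t$ denote expectation given the first $t-1$ transitions. We use $e^y\le1+y+y^2$ for $|y|\le1$. Together with Markov's inequality for the resulting supermartingale, it shows that any adapted sequence with $|X_t|\le1/\eta$ satisfies
$$\sum_tX_t\ge\sum_t(\mathbb E_tX_t-\eta\,\mathbb E_tX_t^2)-\ell/\eta\tag{3}$$
with probability at least $1-e^{-\ell}$.

Choose a leaf within $\varepsilon_{\bar k}$ of $w^*$, and let $v^*$ be its root. Then $\|v^*-w^*\|_\infty\le2r$. Fix a root $\tilde v$ and consider the comparison of $v^*$ with $\tilde v$.

**First step: regret.** Suppose that the losses of $N$ experts in round $t$ lie in an interval of length $b_t$. Exponential weights with rate $\eta$ then has regret at most $(\log N)/\eta+\eta\sum_tb_t^2/8$ (Cesa-Bianchi and Lugosi, 2006, proof of Theorem 2.2). At a level-$k$ node, $\log N\le H(\varepsilon_{k+1})$ and $b_t\le4\varepsilon_k|h_t|$. A node with one child has no regret.

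Sum these bounds along the path from $v^*$ to the chosen leaf, and add $\varepsilon_{\bar k}\sum_t|h_t|$ to pass from the leaf to $w^*$. This gives
$$\sum_th_t(u_t-w^*)(x_t)\le\Psi\Big(n\sigma+\frac2\sigma\sum_th_t^2\Big).\tag{4}$$

**Second step: the score of $w^*$.** Put
$$\xi_t=f_t(x_t)-\gamma f_t(x_t')=(1-\gamma)f_t(x_t)+\gamma\{f_t(x_t)-f_t(x_t')\}.$$
The map $z\mapsto2z-z^2$ vanishes at zero and is 4-Lipschitz on $[-1,1]$. By convexity, $\xi_t^2\le16e_t$. Since $e_t\le4$, we get $h_t^2\le25e_t$.

Let $U_t=h_tw^*(x_t)/(50B)$. Then $|U_t|\le1/5$ and $U_t^2\le w^*(x_t)e_t/(100B)$. Hence $U_t+U_t^2\le w^*(x_t)\xi_t/(50B)$, and (1) gives
$$\mathbb E_te^{U_t}\le\exp\{(1-\gamma)\nu(f_t)/(50B)\}.$$
Therefore, with probability at least $1-e^{-\ell}$,
$$\sum_t\{h_tw^*(x_t)-(1-\gamma)\nu(f_t)\}\le50B\ell.$$

Write $D(\tilde v)=S(v^*,\tilde v)-S(\tilde v,v^*)$. This equals $2S(v^*,\tilde v)$ minus the sum of the two scores. The last display, (4) and Lemma 3.1 give
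$$D(\tilde v)\le100B\ell+2n\Psi\sigma-\sum_t(A_t/2+2\tau Y_t-\varphi e_t),\qquad\varphi=100\Psi/\sigma.\tag{5}$$

**Third step, part 1.** Here $\tau=0$ and $\varphi e_t\le400\Psi$. We have $0\le A_t\le8B$, and (2) gives $\mathbb E_tA_t\ge(1-\gamma)\|u_t-\tilde u_t\|_2^2/(2B)$. Apply (3) to $A_t/2$ with $\eta=1/(8B)$. Then (5) becomes
$$D(\tilde v)\le108B\ell+402n\Psi-\frac{1-\gamma}{8B}\sum_t\|u_t-\tilde u_t\|_2^2.\tag{6}$$

**Third step, part 2.** Put $b=(\Psi/B)^{1/(p-1)}\le1$ and $Z_t=\int|z_t|^p\,d\mu$. Our choice of $\sigma$ gives
$$\varphi=\frac{B\theta b^{p-2}}{16\sqrt C}\le B,\qquad\Psi\sigma=\frac{1600\sqrt C\,Bb^p}{\theta}.$$
By Assumption 1, $\mathbb E_t|z_t(x_t')|^p\le CZ_t$. Hölder's inequality then gives $\mathbb E_tY_t\ge\theta Z_t$. Also $\mathbb E_tY_t^2\le4Z_t$, because $2p-2\ge p$.

The variable $X_t=A_t/2+2BY_t-\varphi e_t$ satisfies $|X_t|\le12B$ and
$$\mathbb E_tX_t^2\le3(2B\,\mathbb E_tA_t+16B^2Z_t+4B\varphi\,\mathbb E_te_t).$$
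Applying (3) with $\eta=\theta/(48B)$ yields
$$\sum_tX_t\ge\sum_t(\mathbb E_tA_t/4+B\theta Z_t-2\varphi\,\mathbb E_te_t)-48B\ell/\theta.$$
Next,
$$\mathbb E_te_t\le2(1+\gamma C^{2/p})Z_t^{2/p}\le4\sqrt C\,(b^2+b^{2-p}Z_t),$$
so $2\varphi\,\mathbb E_te_t\le B\theta(b^p+Z_t)/2$.

Finally, (2) implies $(u_t-\tilde u_t)^2\le4B(u_t+\tilde u_t)z_t^2+2B^2|z_t|^p$. Since $\theta\le1-\gamma$, we have $\|u_t-\tilde u_t\|_2^2\le(4B/\theta)(\mathbb E_tA_t+B\theta Z_t)$. Substituting these bounds in (5) gives
$$D(\tilde v)\le\frac{148B\ell+3201\,n\sqrt C\,Bb^p}{\theta}-\frac\theta{16B}\sum_t\|u_t-\tilde u_t\|_2^2.\tag{7}$$

**Combining the steps.** By a union bound, the relevant inequality, (6) or (7), holds for all roots $\tilde v$ with probability at least $1-\delta$. In every round, $\|u_t-\tilde u_t\|_2\ge\|v^*-\tilde v\|_2-4r$. Each inequality therefore has the form
$$D(\tilde v)\le E-nc\,(\|v^*-\tilde v\|_2-4r)_+^2,$$
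where $E$ is its positive part and $c$ is $(1-\gamma)/(8B)$ or $\theta/(16B)$.

In particular, the criterion defining $\hat w$ is at most $E$ at $v^*$. It is then at most $E$ at $\hat w$, which implies $-D(\hat w)\le E$. Thus $(\|v^*-\hat w\|_2-4r)_+^2\le2E/(nc)$, and both claims follow. ∎

### A.3 Proof of Corollary 4.2

Take $r=r_n$, so that $H(r)/n=O(r_n^2)$.

If $\beta<2$, take $\varepsilon_{\bar k}\le1/n$. Then $\Psi=O(r_n^2)$, and part 1 of Theorem 4.1 applies.

If $\beta\ge2$, take $\varepsilon_{\bar k}\asymp n^{-1/\beta}$. Then $\Psi=O(n^{-1/\beta})$, with an extra factor $\log n$ when $\beta=2$. We use part 2 of the theorem.

- If $\beta(1-2\kappa)<2$, fix $p$ with $1/2-1/\beta<1/p<\min(\kappa,1/2)$. Then $\theta$ is a positive constant and $\Psi^{p/(p-1)}=O(r_n^2)$.
- Otherwise, $\beta>2$ and $\kappa<1/2$. Take $1/p=\kappa-1/\log n$. Then $\theta=1-C^{-1/\log n}\asymp1/\log n$ and $\Psi^{p/(p-1)}=O(n^{-1/(\beta(1-\kappa))})=O(\bar r_n^2)$.

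The estimator does not depend on $\delta$, so integrating the tail bounds gives the $L^2$ risks. The Bellman residual is at most $1+\sqrt C$ times the $L^2$-error. ∎

### A.4 Proof of Theorem 5.1

Let $w$ range over a minimal $r_n$-cover of $\mathbb W$, and let $f$ range over one of $\mathbb Q/C_\xi$. Choose $\hat w\in\arg\min_w\max_f\hat L(w,f)$, where
$$\hat L(w,f)=\frac1n\sum_t\big[2w(x_t)\{\gamma f(x_t')-f(x_t)\}-f(x_t)^2\big]+2(1-\gamma)\nu(f).$$
With $g_w=\mathcal B'w-w$, the mean of $\hat L$ is
$$L(w,f)=2\langle g_w,f\rangle-\|f\|_2^2=\|g_w\|_2^2-\|g_w-f\|_2^2.$$
The summands are bounded, and their second moments are $O(\|f\|_2^2)$ by Assumption 1. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, all pairs satisfy $|\hat L-L|\le\|f\|_2^2/2+E$, where $E=O(r_n^2+\log(1/\delta)/n)$.

For $w^\circ$ within $r_n$ of $w^*$, this gives $\max_f\hat L(w^\circ,f)\le2\|g_{w^\circ}\|_2^2+E=O(r_n^2)+E$. By (C), some $f$ in the cover is within $r_n$ of $g_{\hat w}$. For this $f$,
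$$\hat L(\hat w,f)\ge\|g_{\hat w}\|_2^2-r_n^2-\tfrac12(\|g_{\hat w}\|_2+r_n)^2-E\ge\tfrac14\|g_{\hat w}\|_2^2-\tfrac52r_n^2-E.$$
Compare the two bounds and integrate the tail. ∎

### A.5 Constructing stationary instances

Let $G$ be a finite set, and let $P$ be a Markov kernel on $G\cup\{\bot\}$ for which $\bot$ is absorbing. Let $m$ be a positive measure with $m(\bot)=1/C$, and suppose that
$$m(G)\le\frac{C-1}{C(C+1)},\qquad mP\le Cm\ \text{ on }G.\tag{8}$$

Set $P_S=Cm$ on $G$ and $P_S(\bot)=1-Cm(G)$. There are two actions. The evaluation policy always takes action 1, and $\pi^b(1\mid s)=m(s)/P_S(s)$. Action 1 follows $P$. Action 0 draws the next state proportionally to $P_S-mP$, regardless of the current state.

The measure $P_S-mP$ is nonnegative on $G$ by (8). It is nonnegative at $\bot$ because $mP(\bot)\le m(G)+1/C\le P_S(\bot)$. By construction, $P_{S'}=P_S$, $\pi^b(1\mid s)\in[1/C,1]$ and $\mu(s,1)=m(s)$. Also, $w^*(s,0)=0$ and $w^*(\bot,1)\le C$. We abbreviate $w(s,1)$ to $w(s)$. The instance is $C$-stationary provided that $w^*\le C$ on $G$, which holds below for large $n$.

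For any $w$, we have $\mathcal T'w(s,0)=0$ and
$$\mathcal T'w(s,1)=\frac{\sum_{\tilde s}w(\tilde s)m(\tilde s)P(s\mid\tilde s)+\bar w\,(P_S-mP)(s)}{m(s)},\qquad\bar w=\mathbb E[w\mid a=0].\tag{9}$$
In particular, the Bellman residual of $\hat w$ at $(s,0)$ is $-\hat w(s,0)$. Setting $\hat w(\cdot,0)$ to zero therefore multiplies the residual norm by at most $2+\sqrt C$. We assume from now on that $\hat w(\cdot,0)=0$.

In each construction, $m_0$ is a constant depending only on $C$, small enough for the first part of (8). Within each family of instances, $m(G)$ and $d_0$ are fixed, so revealing $\pi^b$ and $d_0$ gives no information.

We use two elementary facts about Hölder norms. A sum of disjointly supported smooth bumps of radius $h$ and height $O(h^\alpha)$ has norm $O(1)$. Functions of norm $O(1)$ on finitely many fixed, separated cubes can be joined by smooth cutoffs into one function of norm $O(1)$.

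### A.6 The lower bound $r_n$ in Theorems 4.3, 5.2 and 6.1

Let $N=\lceil n^{d/(2\alpha+d)}\rceil$ and $\epsilon=cN^{-\alpha/d}$, where $c$ is a small constant. Place $2N$ states $g_j^\pm$ on a grid of spacing $\asymp N^{-1/d}$, at a fixed distance from $\bot$. For $\chi\in\{\pm1\}^N$, set
$$m(g_j^\pm)=\frac{m_0(1\pm\epsilon\chi_j)}{2N},\qquad d_0(g_j^\pm)=\frac{m_0}{2N}.$$
Put the rest of $d_0$ on $\bot$, and let $P$ send every state to $\bot$.

Then $w^*(g_j^\pm)=(1-\gamma)/(1\pm\epsilon\chi_j)$, so (R) holds for $\Lambda_K^\alpha$. By (9), $\mathcal T'w$ is bounded and is constant on $G$ for each action. This gives (C) with $\mathbb Q=\mathbb W$ and a small $C_\xi$. Since $\mathcal Tf$ depends only on the action, $\mathcal T_\gamma^{-1}g=-\sum_{k\ge0}\gamma^k\mathcal T^kg$ differs from $-g$ by a bounded function of the action. This gives (A).

Flipping one $\chi_j$ changes the probabilities of a transition by a factor $1+O(\epsilon)$ on an event of probability $O(1/N)$, and leaves the others unchanged. The Kullback–Leibler divergence between the two sample laws is thus $O(n\epsilon^2/N)=O(c^2)$. For small $c$, their total variation distance is at most $1/2$.

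Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that any estimate of $\chi$ has expected Hamming error at least $N/4$ for some $\chi$. Decode each sign from $\hat w(g_j^+)$ by choosing the nearer of its two possible values. Each mistake contributes $\Omega(\epsilon^2/N)$ to the squared $L^2$-error on $G$. The Bellman residual on $G$ equals $w^*-\hat w$, so both risks are $\Omega(\epsilon)=\Omega(r_n)$. For Theorem 6.1, take $d=1$ and $\alpha=1/\beta$. ∎

### A.7 The remaining bounds in Theorems 4.3 and 5.2

By A.6, we may assume $\beta(1-2\kappa)>2$. Then $\alpha<d/2$, $\kappa<1/2$ and $\lambda:=\gamma C=C^{1-\kappa}>1$. Let $M=\lceil\log n\rceil$ and $N=n^3$. Let $L$ be the least integer with $\lambda^L\ge M^2n^{\alpha/d}$, and put
$$\bar m=m_0C^{-L}\asymp(M^2n^{1/\beta})^{-1/(1-\kappa)}.$$

**First step: the instances.** The parameters are $(t_j,y_j)\in[M^{-2},1]\times\{0,1\}$ for $j\le n$, and $\chi_l\in\{-1,0,1\}$ for $l\le N$. Write $\bar y=n^{-1}\sum_jy_j$.

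The set $G$ consists of $n$ *cells* $\{g_j,\bar g_j\}$, a *chain* $c_1,\dots,c_L$, a state $b$, and $N$ *terminal pairs* $\{(l,\omega):\omega=\pm1\}$. In the table, all unassigned initial or transition probability goes to $\bot$.

| State | $m$ | $d_0$ | Transition under $P$ | $w^*/(1-\gamma)$ |
|---|---|---|---|---|
| $g_j$ | $m_0t_j/n$ | $m_0\lambda^{-L}/n$ | to $c_1$ w.p. $y_j$ | $\lambda^{-L}/t_j$ |
| $\bar g_j$ | $m_0(2-t_j)/n$ | $0$ | to $c_1$ w.p. $\frac{1-t_jy_j}{2-t_j}$ | $0$ |
| $c_k$, $k<L$ | $m_0C^{-k}$ | $0$ | to $c_{k+1}$ | $\bar y\lambda^{k-L}$ |
| $c_L$ | $\bar m$ | $0$ | to $(l,\omega)$ w.p. $\frac{1+\omega\chi_l}{2N}$ | $\bar y$ |
| $b$ | $\bar m$ | $\bar m$ | to $(l,\omega)$ w.p. $\frac{1-\omega\chi_l\bar y}{2N}$ | $1$ |
| $(l,\omega)$ | $2\bar m/N$ | $0$ | to $\bot$ | $\gamma(1+\bar y)/4$ |

Every cell sends mass $m_0/n$ to $c_1$, so $mP=Cm$ on the chain. At terminal states $mP\le m$, and elsewhere in $G$ it vanishes. Thus (8) holds. The last column follows from the flow equation $w^*m=(1-\gamma)d_0+\gamma(w^*m)P$. In particular, $w^*$ does not depend on $\chi$.

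We use two families. In the *plain* family, all $\chi_l$ are zero. In the *scrambled* family, they are independent uniform signs.

**Second step: realizability.** Use six fixed, separated cubes in $[0,1]^d$, one each for the states $g_j$, the states $\bar g_j$, the chain, $b$, the terminal states and $\bot$. Put the $g_j$ on a grid of spacing $\asymp n^{-1/d}$. Let $o$ be the center of the chain's cube. For a small constant $\delta_0$, place
$$c_k=o+\delta_0(\lambda^{k-L},\lambda^{-k},0,\dots,0)\quad(d\ge2),\qquad c_k=o+\delta_0(\lambda^{k-L}-\lambda^{-k})\quad(d=1).$$

We have $w^*(g_j)\le n^{-\alpha/d}$, so bumps interpolate these values. On the chain, $w^*$ is an affine function of position if $d\ge2$. If $d=1$, it is Lipschitz there, which suffices because $\alpha<1/2$. On each other group, $w^*$ is a bounded constant. Hence (R) holds in both families, with $K$ independent of $n$.

**Third step: completeness of the plain family.** Let $w$ have Hölder norm at most $2K$. By (9), $\mathcal T'w(\cdot,1)$ is bounded by $2CK$ and is constant on each group other than the chain. For $k\ge2$, it satisfies $\mathcal T'w(c_k,1)=Cw(c_{k-1})$.

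If $d\ge2$, the shift $c_k\mapsto c_{k-1}$ is the restriction of an affine map that does not depend on $n$. Composing an extension of $w$ with this map gives a function of Hölder norm $O(K)$. If $d=1$, then $|c_{k-1}-c_{k'-1}|\le\lambda|c_k-c_{k'}|$. So $\mathcal T'w$ is $\alpha$-Hölder on $\{c_2,\dots,c_L\}$ with constant $O(K)$, and it extends with the same constant because $\alpha<1$.

In both cases, $c_1$ is at distance at least $\delta_0(\lambda^{-1}-\lambda^{-2})$ from the rest of the chain. One bump of fixed width therefore sets the value there. Thus $\mathcal T'_\gamma w$ has a version of Hölder norm $O(K)$, and (C) holds for a small constant $C_\xi$.

**Fourth step: two priors.** Draw $I_1,\dots,I_n$ independently from $\{1,\dots,M\}$ with $\Pr(I=i)\propto\binom{2M}{M+i}$, and set $t_j=I_j^2/M^2$. Under prior 1, let $y_j=\mathbf 1\{I_j\text{ is odd}\}$. Under prior 0, let $y_j=\mathbf 1\{I_j\text{ is even}\}$.

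A finite difference of order $2M$ annihilates polynomials of lower degree, so
$$\sum_{i=-M}^M(-1)^i\binom{2M}{M+i}i^{2k}=0\qquad(0\le k<M).$$
For $1\le k<M$, this says that $\mathbb E[t^ky]$ is the same under both priors, and so is $\mathbb E[t^k(1-y)]$. For $k=0$, it says that the two means of $y$ are $(1\pm\Delta)/2$, where
$$\Delta=\frac{\binom{2M}M}{4^M-\binom{2M}M}\ge\frac1{2\sqrt M}.$$

**Fifth step: indistinguishability.** Form the *skeleton* of the sample by merging the two states of each cell and the two states of each terminal pair. By the table, the merged versions of $m$ and of $m(s)P(s'\mid s)$ do not depend on the parameters. Hence the law of the skeleton does not depend on them either.

Count an occurrence as $s_t$ or as $s_t'$ as a visit. Let $\mathcal E$ be the event that every cell has fewer than $M$ visits and every terminal pair has at most one. There are at most $2n$ visits. Given the groups visited, the cell and pair indices are independent and uniform. Therefore
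$$\Pr(\mathcal E^c)\le n2^M/M!+2n^2/N=o(1).$$

Given the skeleton and the parameters, the erased binary choices are independent. A visit to pair $l$ has sign $\omega$ with probability $1/2+\omega\chi_l\zeta$, where $\zeta$ does not depend on $\chi$. On $\mathcal E$, each such factor averages to $1/2$ over $\chi$, in either family.

A visit to cell $j$ is a visit to $g_j$ with probability

- $t_jy_j$, if the action is 1 and the next state is $c_1$;
- $t_j(1-y_j)$, if the action is 1 and the next state is $\bot$;
- $t_j/2$, if it is either endpoint of a transition with action 0.

On $\mathcal E$, the likelihood factor of cell $j$ is thus a polynomial of degree less than $M$ in $t_jy_j$ and $t_j(1-y_j)$. Its mixed monomials vanish. Its other monomials have equal means under the two priors, by the fourth step. Since the cells are independent under the priors, the two mixture laws of the sample coincide on $\mathcal E$.

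Now choose between the priors by a fair coin. Every test errs with probability at least $1/2-o(1)$. By Chebyshev's inequality, $\bar y$ is within $\Delta/4$ of its prior mean with probability $1-o(1)$. Thresholding at $1/2$ shows that every estimator of $\bar y$ has error at least $\Delta/4$ with probability at least $1/2-o(1)$. Writing $D=\hat w-w^*$, we obtain, in both families,
$$\bar m\,\mathbb E[D(c_L)^2]=\Omega(\bar m/M)=\Omega\big(\bar r_n^2(\log n)^{-5}\big).\tag{10}$$
Since $\|D\|_2^2\ge\bar mD(c_L)^2$, the plain family proves the $L^2$ bounds in both theorems.

**Sixth step: the residual in the scrambled family.** By (9), the residual at $b$ is $-D(b)$. The residual at $(l,\omega)$ is
$$\frac\gamma4\,\omega\chi_l\{D(c_L)-\bar yD(b)\}+\frac\gamma4\{D(c_L)+D(b)\}-D((l,\omega)).$$
Condition on the sample, the estimator's randomness and all $(t_j,y_j)$. Then $D$ is fixed, while $\chi_l$ remains a uniform sign for every unvisited pair. For large $n$, the unvisited pairs have total $m$-mass at least $2\bar m$. The conditional mean of the squared residual norm is therefore at least
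$$\bar mD(b)^2+\frac{\gamma^2\bar m}8\{D(c_L)-\bar yD(b)\}^2\ge\frac{\gamma^2\bar m}{16}D(c_L)^2.$$
Together with (10), this completes the proof of Theorem 4.3. ∎

### A.8 The remaining bound in Theorem 6.1

**First step: the instances.** Since $\kappa<1$, we again have $\lambda=\gamma C>1$. Let $L$ and $L'$ be the least integers with $\lambda^L\ge(n\log n)^{1/\beta}$ and $C^{L'}\ge n$. Put $\rho=\lambda^{-L}$.

Let $N\in[n^3,3n^3)$ be a power of 3. Let $\chi:\mathbb F_N\to\mathbb F_3$ be a uniformly random polynomial over $\mathbb F_N$ of degree less than $2n$, followed by a fixed surjective $\mathbb F_3$-linear map. By polynomial interpolation, its values are uniform and $2n$-wise independent. There are $e^{O(n\log n)}$ possible maps $\chi$.

An instance is indexed by $\chi$ and $i\in\{1,2\}$. It has a *layer* of states $(j,l)\in\mathbb F_N\times\mathbb F_3$. A layer state is *marked* if $l-\chi(j)\in\{0,\dots,i-1\}$. The other states of $G$ are a source $b$, two chains, and an absorbing state $o$. We put $d_0(b)=\rho m_0$ and the rest of $d_0$ on $\bot$. In the table, unassigned transition probability goes to $o$.

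| State | $m$ | Transition under $P$ | $w^*/(1-\gamma)$ |
|---|---|---|---|
| $b$ | $\rho m_0$ | uniform on marked states | $1$ |
| marked | $m_0/N$ | to $c_1$ w.p. $\gamma^{L'}/(2i)$ | $\gamma\rho/i$ |
| unmarked | $m_0/N$ | to $c'_1$ w.p. $1/(3-i)$ | $0$ |
| $c'_k$, $k<L'$ | $m_0C^{-k}$ | to $c'_{k+1}$ | $0$ |
| $c'_{L'}$ | $m_0C^{-L'}$ | to $c_1$ w.p. $(3-i)/(2i)$ | $0$ |
| $c_k$, $k\le L$ | $m_0\gamma^{L'}C^{-k}$ | to $c_{k+1}$ if $k<L$ | $\gamma\lambda^{k-L}/(2i)$ |

Set $m(o)=m(G\setminus\{o\})/(C-1)$. Then $mP(o)\le Cm(o)$ and $w^*(o)=O(\rho)$. For large $n$, the inflow to $c_1$ is at most $m_0\gamma^{L'}/2+m_0C^{-L'}\le Cm(c_1)$. The remaining inequalities in (8) are immediate from the table.

**Second step: the classes.** Let $\mathbb W$ consist of the weights of all these instances and their negatives. Let $\mathbb Q$ consist of all functions $\pm(I-\gamma\mathcal T)^{-1}(w-w^*)$, where $w\in\mathbb W$ and $(\mathcal T,w^*)$ ranges over the instances. Then (R) and (A) hold with $C_\xi=1$. Both classes are bounded by $2C/(1-\gamma)$ and have log-cardinality $O(n\log n)=O(\rho^{-\beta})$.

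To bound their entropy at coarse scales, write $w-w^*=g_0+g_1$, where $g_1$ is the restriction to the layer and $o$. Then $g_1$ and $(I-\gamma\mathcal T)^{-1}g_1$ have sup norm $O(\rho)$. The function $g_0$ is determined by $i$, the index in $\{1,2\}$ of $w$, and the sign of $w$.

We claim that $F=(I-\gamma\mathcal T)^{-1}g_0$ does not depend on $\chi$. Under action 1 this is clear on the two chains and at the absorbing states. Since $g_0$ vanishes on the layer, on the chain $c'$ and at $o$,
$$F(\text{marked})=\gamma\,\frac{\gamma^{L'}}{2i}F(c_1),\qquad F(\text{unmarked})=\frac{\gamma^{L'+1}}{3-i}\cdot\frac{3-i}{2i}F(c_1).$$
These values are equal, so $F$ is constant on the layer. Its values at $b$ and under action 0 are then independent of $\chi$ as well, which proves the claim.

Each of $\mathbb W$ and $\mathbb Q$ is therefore covered by 16 balls of radius $O(\rho)$. Below that radius, the cardinality bound gives entropy $O(\varepsilon^{-\beta})$. Both classes thus have entropy exponent $\beta$, with constants independent of $n$.

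**Third step: indistinguishability.** For $i=2$, change the transition probability from $c'_{L'}$ to $c_1$ to its value for $i=1$, and update action 0 as in A.5. This changes the law of the sample by at most $2n\,m(c'_{L'})\le2m_0$ in total variation.

After this change, erase the coordinate $l$ of every layer state. The resulting skeleton has the same law for all $(i,\chi)$. Indeed, each index $j$ receives mass $\rho m_0/N$ from $b$, sends $m_0\gamma^{L'}/(2N)$ to $c_1$, and sends $m_0/N$ to $c_1'$.

With probability at least $1-2/n$, no index $j$ is visited twice. Given the skeleton, each erased coordinate is $\chi(j)$ plus an offset whose law does not depend on $\chi$. When there are no repeats, $2n$-wise independence makes these coordinates independent and uniform, for both values of $i$.

The two original mixtures are therefore within $2m_0+2/n\le1/2$ in total variation. Their values of $w^*(c_L)$ differ by $\gamma(1-\gamma)/4$. Hence every estimator has, on some instance, squared $L^2$ risk
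$$\Omega(m(c_L))=\Omega(\gamma^{L'}C^{-L})=\Omega\big(n^{-\kappa}(n\log n)^{-1/(\beta(1-\kappa))}\big).\qquad∎$$
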